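# How many tests can $U$-type factor adjustment protect? Sharp dimension limits for loadings and false discovery control

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust factor adjustment often starts from a covariance estimator that downweights whole observations, such as the $U$-type estimator in the FarmTest procedure of Fan, Ke, Sun and Zhou. We ask how many simultaneous tests such an estimator can protect. Suppose there are $n$ observations, $p\ge n^{1+\eta}$ variables, and errors with $q\ge2$ moments. We show that a suitably tuned $U$-type estimator recovers the loading space, uniformly over the variables, at the rate
$$\sqrt{(\log p)/n}+n^{-1}\min\{(np)^{1/q},\sqrt p\},$$
and that no rotation-equivariant estimator does better. For this class, uniform recovery is possible exactly when $p=o(n^{\max(2,q-1)})$.

We then determine the false discovery proportion of the $U$-type FarmTest at its data-driven threshold, without sample splitting. For $s$ detectable signals, independent errors with tail index $q\ge3$, and nominal level $\alpha$, it equals
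$$\frac{\alpha s+\kappa pn^{1-q}}{s+\kappa pn^{1-q}}+o_{\mathbb P}(1),$$
with an explicit $\kappa$. Control is therefore lost at $p/s\asymp n^{q-1}$. When $s\ge n\log p$, no reweighting of the observations delays the breakdown by more than a logarithmic factor. One coordinatewise refit of the loadings removes it.

## 1 Introduction

Measurements on thousands of genes, voxels or assets tend to share a few sources of variation. Removing these common factors before testing improves power and stabilizes the false discovery proportion (FDP); see Friguet et al. (2009) and Fan et al. (2012). Such measurements also tend to have heavy tails. Zhou et al. (2018) addressed both features for observed factors, and Fan et al. (2019) introduced FarmTest for latent ones.

FarmTest obtains its loadings from one of two covariance estimators. The first applies the Huber loss entry by entry. The second, called $U$-type, shrinks each difference of two observations according to its Euclidean length. It is positive semidefinite, has a single tuning parameter, and is accurate in spectral norm (Fan et al., 2019; Ke et al., 2019; Minsker and Wei, 2020). Its limit under complete truncation is the multivariate Kendall's tau, which is known to work well in elliptical factor models (Fan et al., 2018; He et al., 2022).

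Multiple testing needs more than spectral accuracy, because each badly estimated row of the loading matrix can produce a discovery. Fan et al. (2019, Section 3.2) present both estimators as uniformly accurate when $p$ grows exponentially in $n$. Their Theorem 4 establishes this for the entrywise estimator. For the $U$-type estimator, the bound in their Theorem 3 is at least of order $\sqrt{p\log(np)/n}$, and so gives no information when $p>n$. Simultaneous inference for loadings under finitely many moments has recently been developed under sufficient polynomial growth conditions (arXiv:2612.33966). We know of no result that locates the dimension limit of the $U$-type method or describes the tests beyond it.

In this paper we do both, in four steps.

1. We bound the uniform loading error of the $U$-type estimator and prove a matching lower bound for all rotation-equivariant estimators. Under four moments the limit is $p=o(n^3)$.
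2. We derive the FDP of the full procedure at its data-driven threshold and find a phase transition at $p/s\asymp n^{q-1}$.
3. We show that the breakdown affects every non-negligible adjustment that is a linear combination of the observations.
4. We give a refit that restores control.

Some related obstructions are known. Equivariance conflicts with robustness to contaminated cells (Alqallaf et al., 2009; Hubert et al., 2026). Raymaekers and Rousseeuw (2023) bound the cellwise breakdown value of location estimators that stay in the affine span of the data, and our third step builds on that observation. For heavy-tailed means, Chen and Cherapanamjeri (2023) quantify the cost of affine equivariance, and Aden-Ali et al. (2026) show that projection-based estimators can be suboptimal in the maximum norm. These results do not concern loadings or false discoveries. The closest FDP phase transition is that of Liu and Shao (2014) for $t$-tests. It is caused by skewness and occurs at $\log p\asymp n^{1/3}$, whereas ours occurs at polynomial dimension.

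As an illustration, take one standard normal factor, unit loadings, and $t_3$ errors scaled to unit variance. Theorem 3 applies with $q=3$ and $\kappa=80/(3\pi^{3/2})\approx4.79$. At level $\alpha=0.05$ it gives the following limits.

| $p/s$ | $o(n^2)$ | $n^2/100$ | $n^2/10$ | $n^2$ |
|---|---|---|---|---|
| Limiting FDP | 0.05 | 0.09 | 0.36 | 0.84 |

Section 2 recalls the model and the procedure. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may change between occurrences and do not depend on $(n,p)$. The same holds for the constants in $\lesssim$ and $\asymp$. Limits are taken as $n\to\infty$, and "whp" means with probability tending to one. The Huber loss $\ell_\tau$ has derivative $\psi_\tau(x)=\operatorname{sgn}(x)\min(|x|,\tau)$. We put $\omega=\sqrt{n/\log(np)}$.

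## 2 FarmTest with $U$-type loadings

### 2.1 Problem setup

We observe IID vectors
$$X_i=\mu+Bf_i+\varepsilon_i\in\mathbb R^p,\qquad i=1,\dots,n,$$
where $B=(b_1,\dots,b_p)^\top\in\mathbb R^{p\times K}$. The matrices $X,F,E$ have rows $X_i^\top,f_i^\top,\varepsilon_i^\top$, and bars denote averages over $i$. The hypotheses are $H_{0j}:\mu_j=0$, and $s$ of them are false.

**Assumption 1.** The numbers $K$, $\eta>0$ and $C_0$ are fixed, and $p\ge n^{1+\eta}$. The vectors $f$ and $\varepsilon$ are independent and centered. The factor $f$ has covariance $I_K$ and sub-Gaussian norm at most $C_0$. Moreover, $\max_j\|b_j\|\le C_0$ and $\lambda_{\min}(B^\top B)\ge p/C_0$.

### 2.2 The procedure

The procedure FARM-$U$ of Fan et al. (2019) has three steps.

**Step 1.** With $y_{ik}=(X_i-X_k)/\sqrt2$, compute
$$\widehat\Sigma_U=\binom n2^{-1}\sum_{i<k}\min\{1,\tau/\|y_{ik}\|^2\}\,y_{ik}y_{ik}^\top .$$
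Let $\widehat\Lambda$ and $\widehat V$ contain its top $K$ eigenvalues and eigenvectors. Put $\widehat B=\widehat V\widehat\Lambda^{1/2}$, with rows $\hat b_j^\top$. Let $\hat f$ minimize $\sum_j\ell_\gamma(\bar X_j-\hat b_j^\top f)$.

**Step 2.** Let $\hat\mu_j$ and $\hat\theta_j$ be the Huber location estimates from $(X_{ij})_i$ and $(X_{ij}^2)_i$, with parameters $\tau_j$ and $\tau_{jj}$. Put
$$\hat\sigma_j^2=(\hat\theta_j-\hat\mu_j^2-\|\hat b_j\|^2)_+,\qquad T_j=\sqrt n\,(\hat\mu_j-\hat b_j^\top\hat f)/\hat\sigma_j .$$

**Step 3.** Let $R(z)=\#\{j:|T_j|\ge z\}$ and $G(z)=2p\Phi(-z)$. Reject $H_{0j}$ when $|T_j|\ge z_\alpha$, where $z_\alpha=\inf\{z\ge0:G(z)\le\alpha R(z)\}$.

The positive part in Step 2 is equivalent to the constrained minimization in the original description. We set $|T_j|=\infty$ when the denominator is zero. Theorem 4 covers other conventions.

Throughout, $\alpha\in(0,1)$ is fixed. We use the recommended orders $\tau_j,\tau_{jj}\asymp\omega$, uniformly in $j$, and $\gamma\asymp\sqrt{p/\log n}$. The recommended order of $\tau$ is $p\omega$, but we also consider other values. We write $V(z)$ for the number of true nulls with $|T_j|\ge z$, and $\mathrm{FDP}(z)=V(z)/\max\{R(z),1\}$.

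## 3 Theoretical properties

### 3.1 Uniform recovery of the loading matrix

Loadings are identified only up to a linear transformation, so we use the loss
$$D(\widehat B,B)=\inf_{H\in\mathbb R^{K\times K}}\max_j\|H^\top\hat b_j-b_j\|.$$
It depends on $\widehat B$ only through its column space. Let $\widehat\Pi$ and $\Pi$ be the orthogonal projections onto the column spaces of $\widehat B$ and $B$.

**Assumption 2.** For a fixed $q\ge2$, $\max_j\mathbb E|\varepsilon_j|^q\le C_0$ and $\|\operatorname{cov}(\varepsilon)\|\le C_0$.

The errors need not be independent, symmetric or elliptical.

**Theorem 1.** *Suppose $p\le\tau=o(np)$. Uniformly over models satisfying Assumptions 1 and 2, $\|\widehat\Pi-\Pi\|=O_{\mathbb P}(n^{-1/2})$ and*
$$D(\widehat B,B)=O_{\mathbb P}\bigg(\sqrt{\frac{\log p}{n}}+\frac{\min\{(np)^{1/q},\ \tau/\sqrt p\}}{n}\bigg).$$

The choice $\tau=p$ gives the rate
$$r_{n,p}=\sqrt{(\log p)/n}+n^{-1}\min\{(np)^{1/q},\sqrt p\}.$$
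We next show that this rate is optimal in a large class.

**Definition 1.** A loading estimator is *Gram-weighted* if it has the form $X^\top A$, where $A\in\mathbb R^{n\times K}$ is a measurable function of $XX^\top$.

The $U$-type loadings are Gram-weighted for every $\tau$, because $\widehat\Sigma_U=X^\top LX$ for a graph Laplacian $L$ determined by the pairwise distances.

More generally, suppose the estimated column space rotates with the data and $p>n+K$. That space is invariant under all orthogonal maps fixing the observations, so it lies in their span. Two samples with the same Gram matrix differ by an orthogonal map, so the coefficients can be chosen to depend only on $XX^\top$. Definition 1 thus covers all rotation-equivariant estimators of the loading space.

**Theorem 2.** *Let $p\ge n^{1+\eta}$, and let $C_0$ be large enough in terms of $K$ and $q$. There is $c>0$ such that, for all large $n$ and every Gram-weighted estimator $\widehat B$, some model satisfying Assumptions 1 and 2 has*
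$$\mathbb P\{D(\widehat B,B)\ge c\min(1,r_{n,p})\}\ge1/2 .$$

**Corollary 1.** *A Gram-weighted estimator can be uniformly consistent in $D$ over these models if and only if $p=o(n^{\max(2,q-1)})$. The $U$-type estimator with $\tau=p$ is consistent throughout this range.*

**Remark 1.** The largest error in the sample can have size $(np)^{1/q}$, and an error of size $M$ moves one loading by about $M/n$. Such an error dominates the length of its observation only when $M\gtrsim\sqrt p$. If $p\gg n^2$, it can ruin a loading while leaving that length almost unchanged. This explains the change in the exponent at $q=3$.

### 3.2 The false discovery proportion

For the testing results we take independent errors with polynomial tails.

**Assumption 3.**

(i) We have $\varepsilon_j=\sigma_j\xi_j$ with $C_0^{-1}\le\sigma_j\le C_0$. The $\xi_j$ are IID copies of a fixed variable $\xi$ with mean zero and variance one.

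(ii) For some $q\ge3$, $x^q\,\mathbb P(\pm\xi>x)\to c_\pm$ as $x\to\infty$, where $0<c_++c_-<\infty$.

(iii) We have $\max_j|\mu_j|\le C_0$, $s\le pn^{-1/2-\eta}$ and $\log p=o(n)$.

From now on $q$ denotes this tail index. Assumption 3 implies Assumption 2 with exponent 2, after enlarging $C_0$.

**Proposition 1.** *Suppose Assumptions 1 and 3 hold.*

*(i) If $p\le\tau=o(np)$, then $\|\widehat B\hat f-B\bar f\|=O_{\mathbb P}(n^{-c}\sqrt{p/n})$.*

*(ii) If $\log p=O(\log n)$ and $\tau\asymp p\omega$, then whp $\widehat\Sigma_U$ equals the sample covariance matrix.*

Since $\|B\bar f\|$ is of order $\sqrt{p/n}$, part (i) says that the adjustment is accurate on average. Part (ii) says that the recommended truncation is asymptotically inactive.

Put $m=pn^{1-q}$ and $\beta_j=b_j/\sigma_j$, and define
$$g_j^\pm(f)=\sqrt{(\beta_j^\top f)^2+\|f\|^2}\pm\beta_j^\top f,\qquad
\kappa=\frac1p\sum_{j=1}^p\mathbb E\{c_+g_j^+(f)^q+c_-g_j^-(f)^q\}.$$
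We have $g_j^\pm(f)\asymp\|f\|$, so $\kappa\asymp1$.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold, $\log p=O(\log n)$ and $\tau\asymp p\omega$. Suppose also that $s\to\infty$ and that every nonzero mean satisfies $|\mu_j|\ge2\sigma_j\sqrt{(\log p)/n}$. Then FARM-$U$ makes $s\{1-o_{\mathbb P}(1)\}$ true discoveries, and*
$$\mathrm{FDP}(z_\alpha)=\frac{\alpha s+\kappa m}{s+\kappa m}+o_{\mathbb P}(1).$$
*In particular, the FDP tends to $\alpha$ if and only if $p/s=o(n^{q-1})$. It tends to one if and only if $n^{q-1}=o(p/s)$.*

**Remark 2.** The number of columns containing an error of size about $n$ is of order $m$. The estimates $\hat\mu_j$ and $\hat\theta_j$ resist that error, but $\hat b_j$ does not. In about $\kappa m$ columns the inflated loading absorbs all of the estimated variance, and a true null is rejected. The constant $\kappa$ grows like $\|\beta_j\|^q$, so the problem is worst where factor adjustment has the most to offer.

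**Remark 3.** Take $K=1$, unit loadings, $t_5$ errors, $p=n^5$ and $s=\lceil\sqrt n\rceil$. This model meets the assumptions of Fan et al. (2019), yet the FDP tends to one. Their theorems are not contradicted, since their FDP approximations concern fixed $z$, whereas $z_\alpha$ diverges.

### 3.3 Adjustments in the span of the data

One might try another $\tau$, another way of weighting the observations, or a safeguard against small variance estimates. The next theorem treats these changes together.

**Theorem 4.** *Suppose Assumptions 1 and 3 hold. Apply Step 3 to $T_j=\sqrt n(\hat\mu_j-\hat g_j)/\hat s_j$, where $\hat g\in\mathbb R^p$ and $\hat s_j\ge0$ are any random quantities satisfying*
$$\hat g\in\operatorname{span}(X_1,\dots,X_n),\qquad \frac{p}{n\|\hat g\|^2}=O_{\mathbb P}(1),\qquad \max_j\hat s_j=O_{\mathbb P}(1).$$
*If $(s+n\log p)(\log p)^{q/2}=o(m)$, then $\mathrm{FDP}(z_\alpha)\to1$ in probability.*

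The second condition only requires that the adjustment is not negligible beside $B\bar f$. By Proposition 1(i) and the central limit theorem, FARM-$U$ satisfies it whenever $p\le\tau=o(np)$. The coefficients of $\hat g$ may even depend on the unknown parameters.

The third condition allows the true standard deviations, a positive floor on $\hat\sigma_j$, or the fallback to $\hat\theta_j^{1/2}$ used by Zhou et al. (2018). The theorem also allows exponentially large $p$.

### 3.4 Refitting the loadings

Theorem 4 suggests leaving the span of the data. Let $\hat f_i=\widehat\Lambda^{-1/2}\widehat V^\top(X_i-\bar X)$ be the estimated factor scores, and put
$$\tilde b_j=\frac1n\sum_{i=1}^n\hat f_i\,\psi_{\tau_j}(X_{ij}-\hat\mu_j).$$
This is a closed-form relative of the Huber regression on observed factors in Zhou et al. (2018). It costs $O(npK)$ operations and needs no new tuning parameter.

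**Theorem 5.** *Under the conditions of Theorem 3, replace $\hat b_j$ by $\tilde b_j$ throughout Step 2, keeping $\hat f$. The resulting procedure makes $s\{1-o_{\mathbb P}(1)\}$ true discoveries and has $\mathrm{FDP}(z_\alpha)\to\alpha$ in probability, whatever the order of $m/s$.*

## 4 Discussion and extensions

Downweighting observations guards against unusual subjects. In large-scale testing, a single unusual cell can create a discovery without making its subject unusual. Our results quantify this difference. The $U$-type estimator is rate-optimal among rotation-equivariant methods, but that class has a polynomial dimension limit. Its factor scores remain accurate beyond the limit, which is why one refit is enough.

Several cases remain open. The least favorable errors in Theorem 2 are uncorrelated but dependent, and independence may permit a better equivariant rate. Theorem 3 does not cover tail indices below 3, where the recommended truncation can become active. Theorem 4 matches Theorem 3 only up to a logarithmic factor, and only when $s\gtrsim n\log p$. Finally, the FDP formula is asymptotic, and we have not assessed its accuracy in small samples.

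# Appendix

## A Proofs of main results

### A.1 Preliminaries

The four lemmas below are proved in Appendix B.

**Lemma A.1.** *Let $h_1,\dots,h_{n'}$ be IID centered vectors in $\mathbb R^p$, where $n'\le n$ and $p\ge n^{1+\eta}$. Suppose $\mathbb E|h_{1j}|^q\le C$ and $|h_{1j}|\le L$ for all $j$, where $q\ge2$ and $L\ge\sqrt p$. Then*
$$\mathbb E\max_j\Big(\sum_ih_{ij}\Big)^2\lesssim n\log p+\min\{(np)^{2/q},L^2\}.$$

**Lemma A.2.** *Under Assumptions 1 and 3, whp the following hold for all $j$:*
$$|\hat\mu_j-\mu_j|\lesssim\omega^{-1},\qquad
\Big|\hat\mu_j-\mu_j-\frac1n\sum_i\psi_{\tau_j}(X_{ij}-\mu_j)\Big|\lesssim\omega^{-3},$$
$$|\hat\theta_j-\hat\mu_j^2-\|b_j\|^2-\sigma_j^2|\lesssim\omega^{-1/4}.$$

By Assumption 1, the event
$$\mathcal F=\Big\{\max_i\|f_i\|\le\log n,\quad \sqrt n\|\bar f\|\le(\log n)^{1/4},\quad \|F^\top F/n-I_K\|\le n^{-1/3}\Big\}$$
holds whp. Statements conditional on $F$ are always made on $\mathcal F$. Define
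$$Y_{ij}=\psi_{\tau_j}(b_j^\top f_i+\varepsilon_{ij})-b_j^\top f_i,\qquad Z_j=\frac1{\sigma_j\sqrt n}\sum_iY_{ij}.$$

**Lemma A.3.** *Under the conditions of Theorem 3, uniformly in $j$ and $0\le z\le2\sqrt{\log p}$,*
$$\mathbb P(|Z_j|\ge z\mid F)=2\Phi(-z)\{1+o(1)\}.$$

Multiplying $\widehat B$ on the right by an orthogonal matrix, and rotating $\hat f$ and the $\hat f_i$ accordingly, changes none of the test statistics.

**Lemma A.4.** *Under the conditions of Theorem 3, after such a rotation, whp*
$$\max_i\|\hat f_i-f_i\|\le n^{-c},\qquad\|\hat f-\bar f\|\le n^{-1/2-c},$$
$$\Big\|\hat b_j-b_j-\frac1n\sum_if_i\varepsilon_{ij}\Big\|\le n^{-c}\Big(1+\frac1n\sum_i|\varepsilon_{ij}|\Big)\quad\text{for all }j.$$

We also use two standard facts about $U$-statistics of order two. Their variance is at most $2/n$ times that of the kernel. They are also averages, over permutations, of means of $\lfloor n/2\rfloor$ IID terms (Hoeffding, 1963). By Jensen's inequality, bounds on expected convex functions of these means carry over to the $U$-statistic.

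### A.2 Proof of Theorem 1

For a pair $(i,k)$ write $y=y_{ik}=Bd+e$, where $d=(f_i-f_k)/\sqrt2$ and $e=(\varepsilon_i-\varepsilon_k)/\sqrt2$. Let $w=\min(1,\tau/\|y\|^2)$, and let $\langle\cdot\rangle$ denote the average over pairs. Then
$$\widehat\Sigma_U=BSB^\top+BQ^\top+QB^\top+N,$$
where $S=\langle wdd^\top\rangle$, $Q=\langle wed^\top\rangle$ and $N=\langle wee^\top\rangle$. Denote the rate in the theorem by $r$, and the $j$th row of a matrix by the subscript $j$.

Put $\rho=\|\Pi e\|$. Since $\mathbb E\|\Pi\varepsilon\|^2\lesssim1$ and $n/p\to0$, we have $\langle\rho^2\rangle=O_{\mathbb P}(1)$, and whp $\rho\le\sqrt p$ for all pairs. We work on this event. When taking expectations in Steps 1 and 2, we include the factor $I(\rho\le\sqrt p)$ in the weights.

*Step 1: the matrix $N$.* Because $(I-\Pi)e=(I-\Pi)y$, we have $\|e\|\le\|y\|+\sqrt p$. Hence $\sqrt w\|e\|\le2\sqrt\tau$. It follows that $\|\mathbb EN\|\le C_0$ and $\mathbb E\|N-\mathbb EN\|_F^2\lesssim\tau p/n=o(p^2)$. Therefore
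$$\|N\|=o_{\mathbb P}(p),\qquad\operatorname{tr}N=O_{\mathbb P}(p),\qquad\|N^{1/2}\Pi\|^2\le\langle\rho^2\rangle=O_{\mathbb P}(1).\tag{1}$$

Next, $N_{jj}\le\langle\psi_{2\sqrt\tau}(e_j)^2\rangle$. For any array $(h_{ij})$ and independent random signs $\delta_i$,
$$\max_j\sum_ih_{ij}^2\le\mathbb E_\delta\max_j\Big(\sum_i\delta_ih_{ij}\Big)^2.$$
Hoeffding's representation and Lemma A.1, with $L=2\sqrt\tau\le2\tau/\sqrt p$, now give
$$\max_j\sqrt{N_{jj}/n}=O_{\mathbb P}(r).\tag{2}$$

*Step 2: the matrix $Q$.* Define $y^\circ=Bd+(I-\Pi)e$, $w^\circ=\min(1,\tau/\|y^\circ\|^2)$ and $Q^\circ=\langle w^\circ ed^\top\rangle$. The two parts of $y^\circ$ are orthogonal, so $w^\circ$ is even in $d$. Since $d$ is symmetric and independent of $e$, we get $\mathbb EQ^\circ=0$.

Moreover, $\sqrt{w^\circ}\|d\|\lesssim\sqrt{\tau/p}$ and $\sqrt{w^\circ}\|e\|\le2\sqrt\tau$. The entries of the kernel are thus bounded by $C\tau/\sqrt p$, and they have bounded $q$th moments. Lemma A.1 and the variance bound yield
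$$\max_j\|Q_j^\circ\|=O_{\mathbb P}(r),\qquad\|Q^\circ\|_F=O_{\mathbb P}(\sqrt{p/n}).$$

Since $\|y-y^\circ\|=\rho$, we have $|w^{-1/2}-(w^\circ)^{-1/2}|\le\rho/\sqrt\tau$. Consequently
$$|w-w^\circ|\,\|d\|\le2\sqrt{ww^\circ}\,\|d\|\rho/\sqrt\tau\lesssim\sqrt w\,\rho/\sqrt p .$$
The Cauchy–Schwarz inequality gives $\|Q_j-Q_j^\circ\|^2\lesssim N_{jj}\langle\rho^2\rangle/p$. By (1), (2) and $p\ge n$,
$$\max_j\|Q_j\|=O_{\mathbb P}(r),\qquad\|Q\|_F=O_{\mathbb P}(\sqrt{p/n}).\tag{3}$$

*Step 3: the eigenvectors.* For $a\ge1$ we have $w\ge a^{-1}I(\|y\|^2\le ap)$. The Markov and Cauchy–Schwarz inequalities give $\|\mathbb E\,dd^\top I(\|y\|^2>ap)\|\lesssim a^{-1/2}$. Taking $a$ large and using the variance bound, we get $\lambda_{\min}(S)\ge c$ whp. For a unit vector $v$ in the column space of $B$,
$$(v^\top\widehat\Sigma_Uv)^{1/2}\ge\|S^{1/2}B^\top v\|-\|N^{1/2}v\|\ge c\sqrt p-O_{\mathbb P}(1).$$
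Hence $\|\widehat\Lambda^{-1}\|\lesssim1/p$ whp.

The eigenvalue equation can be written $\widehat V=BA+W$, where $A$ is $K\times K$ and $W=(QB^\top+N)\widehat V\widehat\Lambda^{-1}$. Since $(I-\Pi)\widehat V=(I-\Pi)W$,
$$\|N^{1/2}\widehat V\|\le O_{\mathbb P}(1)+\|N\|^{1/2}\|W\|.$$
Together with (1) and (3), this gives $\|W\|\le O_{\mathbb P}(n^{-1/2})+o_{\mathbb P}(1)\|W\|$. Therefore $\|\widehat\Pi-\Pi\|\le\|W\|=O_{\mathbb P}(n^{-1/2})$, and $\|N^{1/2}\widehat V\|=O_{\mathbb P}(\sqrt{p/n})$.

By (2) and (3), uniformly in $j$,
$$\sqrt p\,\|W_j\|\lesssim\|Q_j\|+\sqrt{N_{jj}/p}\,\|N^{1/2}\widehat V\|=O_{\mathbb P}(r).$$
Finally, $\|W\|\le1/2$ implies $\|A^{-1}\|\le2\|B\|\lesssim\sqrt p$. The identity $\widehat VA^{-1}-B=WA^{-1}$ completes the proof. ∎

### A.3 Proof of Theorem 2

We treat the two terms of $r_{n,p}$ separately. In both constructions $\mu=0$ and $f$ is uniform on $\{-1,1\}^K$.

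*Step 1: a model whose outliers the Gram matrix cannot locate.* Put $M=\min\{(np)^{1/q},\sqrt p,n\}$ and $k=\lfloor p/3\rfloor$. Split the variables into blocks of sizes $p-2k$, $k$ and $k$. In the first block, the loadings cycle through the standard basis of $\mathbb R^K$ and form a matrix $B_1$. All other loadings are zero.

Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^k$. Let $u_1,\dots,u_k$ be an orthonormal basis with entries bounded by $\sqrt{2/k}$, such as the discrete cosine basis. Set
$$\varepsilon=\Big(z,\ \ \delta\,\frac M U\,\mathbf e_J,\ \ \delta'M\sqrt{1-U^{-2}}\,u_J\Big).$$
Here $z$ is standard Gaussian, $\delta,\delta'$ are random signs, $J$ is uniform on $\{1,\dots,k\}$, and $U$ is uniform on $\{1,\dots,n\}$. All are independent.

A coordinate in the second block has $q$th moment at most $2M^q/(nk)\lesssim1$. Coordinates in the third block are bounded, and the covariance matrix is diagonal. Thus Assumptions 1 and 2 hold.

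Call observation $i$ *single* if no other observation has the same value of $J$. Let $\mathcal G$ be generated by all the variables except the $U_i$ of single observations. The last two blocks of a single observation have total length $M$ and are orthogonal to those of every other observation. Hence $XX^\top$, and with it $A$, is $\mathcal G$-measurable. Given $\mathcal G$, the omitted $U_i$ are independent and uniform.

*Step 2: an accurate estimator must give weight to an outlier.* Let $Z$ have rows $z_i^\top$. Since $n/p\to0$, the smallest singular value of $(B_1,Z^\top)$ is at least $c\sqrt p$ whp. On this event, suppose $D(\widehat B,B)<\vartheta M/n$ for a small constant $\vartheta$, and choose $H$ achieving this inequality.

The first block of $\widehat BH-B$ is $B_1(F^\top AH-I_K)+Z^\top AH$. Therefore
$$\|F^\top AH-I_K\|+\|AH\|\le C\vartheta M/n.$$
In particular, $F^\top AH$ has an inverse of norm at most 2. Let $a$ be the first column of
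$$A(F^\top A)^{-1}=AH(F^\top AH)^{-1},$$
with $a=0$ when $F^\top A$ is singular. The left side shows that $a$ is $\mathcal G$-measurable. On the event under consideration, $\sum_ia_if_{i1}=1$, so $\sum_i|a_i|\ge1$. The right side shows that $\|a\|\le C\vartheta M/n$.

For a single observation $i$, row $J_i$ of the second block gives $|a_i|M/U_i\le2\vartheta M/n$. That is,
$$U_i\ge n|a_i|/(2\vartheta).\tag{4}$$

The expected number of observations that are not single is at most $n^2/k$. By the Markov and Cauchy–Schwarz inequalities and $M^2\le p$, they contribute at most $1/2$ to $\sum_i|a_i|$, outside an event of probability $C\vartheta^2$.

It remains to consider the $\mathcal G$-measurable event $\sum_{i\text{ single}}|a_i|\ge1/2$. Since $\mathbb P(U\ge x)\le e^{-(x-1)/n}$, the conditional probability that (4) holds for all single $i$ is then at most $e^{1-1/(4\vartheta)}$. Altogether,
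$$\mathbb P\{D(\widehat B,B)<\vartheta M/n\}\le C\vartheta^2+e^{1-1/(4\vartheta)}+o(1),$$
which is below $1/2$ for small $\vartheta$.

*Step 3: the Gaussian term.* Take standard Gaussian errors, and let all rows of $B$ cycle through the standard basis. For $j>K$, form $B^{(j)}$ by adding $\Delta=c\min\{1,\sqrt{(\log p)/n}\}$ to entry $(j,1)$. Even if $F$ is observed, the pairwise Kullback–Leibler divergences equal $n\Delta^2$.

Suppose $\widehat B$ has loss less than a small $t$ for two of these matrices, with aligning matrices $H$ and $H'$. The first $K$ rows give $H'=H\{I_K+O(t)\}$. A perturbed row then gives $\Delta\le Ct$. Thus loss below $\Delta/C$ identifies $j$. By Fano's inequality, this fails for some $j$ with probability at least $1-(n\Delta^2+\log2)/\log(p-K)\ge1/2$. ∎

### A.4 Proof of Theorem 3

Fix $\vartheta\in(0,1/2)$. In this proof the exponent $c$ may depend on $\vartheta$. Put $z_-=\frac12\sqrt{\log n}$ and define $z_+$ by $G(z_+)=\alpha s/2$. For large $n$, $z_-<z_+\le\sqrt{2\log p}$.

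*Step 1: classification of the columns.* Call a cell *large* if $|\xi_{ij}|>h$, where $h=n^{1-\vartheta/(64q)}$. Call a column *clean* if it has no large cell. The expected number of large cells in a column is
$$\pi=n\mathbb P(|\xi|>h)\lesssim n^{1-q+\vartheta/64}=o(1/n).$$
Bernstein's inequality, conditional on $F$, and a union bound show that whp, for all $j$,
$$\Big\|\frac1n\sum_if_i\varepsilon_{ij}I(|\xi_{ij}|\le h)\Big\|\le n^{-c},\qquad\frac1n\sum_i|\varepsilon_{ij}|I(|\xi_{ij}|\le h)\le C.\tag{5}$$

Replacing one cell by an independent copy changes $Z_j$ by at most $C/\sqrt{\log p}$. Lemma A.3 therefore gives, for $0\le z\le2\sqrt{\log p}$,
$$\sum_i\mathbb P(|\xi_{ij}|>h,\ |Z_j|\ge z\mid F)\lesssim\pi\,\Phi(-z).\tag{6}$$

Call a column that is not clean *exceptional* if it has two or more large cells, or a cell with $|\xi_{ij}|>n\log n$, or $|Z_j|\ge\frac14\sqrt{\vartheta\log n}$. By (6), the conditional expected number of large cells in exceptional columns is at most
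$$p\pi^2+Cm(\log n)^{-q}+Cp\pi n^{-\vartheta/32}=o(m).\tag{7}$$
Call a column *spiked* if it is neither clean nor exceptional.

*Step 2: clean columns.* By (5) and Lemmas A.2 and A.4, whp every clean column satisfies
$$T_j=\{1+O(n^{-c})\}\{\sqrt n\mu_j/\sigma_j+Z_j+O(n^{-c})\}.\tag{8}$$
Given $F$, the events $\{j\text{ is clean},\ |Z_j|\ge z\}$ are independent over $j$. By Lemma A.3 and (6), each has probability $2\Phi(-z)\{1+o(1)\}$.

To make the resulting law of large numbers uniform, we use a grid argument as in Liu and Shao (2014). For fixed small $\epsilon>0$, take the thresholds at which $G$ equals $(\alpha s/4)(1+\epsilon)^l$, $l=0,1,\dots$, together with zero. By Chebyshev's inequality, the probability that some null count on this grid differs from its mean by a fraction exceeding $\epsilon$ is $O(\epsilon^{-3}/s)=o(1)$. Monotonicity fills the gaps.

The errors in (8) change $G$ by a factor $1+o(1)$. Hence, uniformly on $[0,z_+]$,
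$$\#\{\text{clean nulls with }|T_j|\ge z\}=G(z)\{1+o_{\mathbb P}(1)\}.\tag{9}$$

By (8), a clean non-null column with $|Z_j|\le0.4\sqrt{\log p}$ has $|T_j|\ge z_+$. All but $o_{\mathbb P}(s)$ non-null columns are of this kind. Thus, uniformly on $[0,z_+]$,
$$R(z)-V(z)=s\{1-o_{\mathbb P}(1)\}.\tag{10}$$

*Step 3: spiked columns.* Put
$$D_{ij}=\|\beta_j+f_i\xi_{ij}/n\|^2-\|\beta_j\|^2 .$$
Let $j$ be a spiked null column with its large cell in row $i$. By (5) and Lemmas A.2 and A.4, whp and uniformly over such columns,
$$\hat b_j=b_j+f_i\varepsilon_{ij}/n+O(n^{-c}),\qquad\hat\sigma_j^2/\sigma_j^2=\{1-D_{ij}+o(1)\}_+ .$$
If $D_{ij}\ge1+\vartheta$, then $|T_j|=\infty$. If $D_{ij}<1-\vartheta$, then $\hat b_j$ is bounded and
$$|T_j|\le\sqrt{2/\vartheta}\,\Big\{\tfrac14\sqrt{\vartheta\log n}+C(\log n)^{1/4}\Big\}<z_- .$$

Let $\mathcal N(u)$ be the number of cells in null columns with $D_{ij}\ge u$. For $u\ge1/2$, such a cell has $|\xi_{ij}|\gtrsim n/\log n$ and is therefore large. By (7), for every $z\ge z_-$, the number of rejected nulls that are not clean lies between
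$$\mathcal N(1+\vartheta)-o_{\mathbb P}(m)\quad\text{and}\quad\mathcal N(1-\vartheta)+o_{\mathbb P}(m).\tag{11}$$

Fix $u\in[1/2,3/2]$. Solving the quadratic shows that $D_{ij}\ge u$ exactly when $\xi_{ij}\ge n/g^+_{j,u}(f_i)$ or $\xi_{ij}\le-n/g^-_{j,u}(f_i)$, where
$$g^\pm_{j,u}(f)=u^{-1}\Big\{\sqrt{(\beta_j^\top f)^2+u\|f\|^2}\pm\beta_j^\top f\Big\}.$$
On $\mathcal F$ these cutoffs diverge uniformly. Define $\kappa(u)$ like $\kappa$, with $g^\pm_{j,u}$ in place of $g_j^\pm$. Assumption 3(ii) gives
$$\mathbb E\{\mathcal N(u)\mid F\}=n^{-q}\sum_{j:\mu_j=0}\sum_i\big\{c_+g_{j,u}^+(f_i)^q+c_-g_{j,u}^-(f_i)^q+o(1)\|f_i\|^q\big\}.$$
By Chebyshev's inequality for the average over $i$, and $s=o(p)$, this equals $m\{\kappa(u)+o_{\mathbb P}(1)\}$.

Given $F$, $\mathcal N(u)$ is a sum of independent indicators. Its fluctuation is therefore $O_{\mathbb P}(\sqrt m)=o_{\mathbb P}(s+m)$. Also $|\kappa(u)-\kappa|\le C|u-1|$. Combining these facts with (9) and (11), and letting $\vartheta\downarrow0$, we obtain uniformly on $[z_-,z_+]$
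$$V(z)=G(z)+\kappa m+o_{\mathbb P}\{G(z)+s+m\}.\tag{12}$$

*Step 4: the threshold.* For $z\le z_-$ we have $G(z)\ge pn^{-1/7}$. The non-null columns and the columns that are not clean number $O_{\mathbb P}(pn^{-1/2})$. By (9), $R(z)/G(z)\to1$ uniformly on this range, so $z_\alpha\ge z_-$ whp.

On $[z_-,z_+]$, (10) and (12) give $R(z)=\{G(z)+s+\kappa m\}\{1+o_{\mathbb P}(1)\}$. The value $\alpha(s+\kappa m)/(1-\alpha)$ is at least $2G(z_+)$ and is $o\{G(z_-)\}$. Since $G$ is continuous and decreasing, $z_\alpha\le z_+$ whp and
$$G(z_\alpha)=\frac{\alpha}{1-\alpha}(s+\kappa m)\{1+o_{\mathbb P}(1)\}.$$
Substitution in (10) and (12) proves the theorem. ∎

### A.5 Proof of Theorem 4

Fix $\epsilon>0$. By the hypotheses, Lemma A.2 and $\mathbb E\|X\|_F^2\lesssim np$, there is $L$ such that the following hold with probability at least $1-\epsilon$ for large $n$:
$$\sqrt n\|\hat g\|\ge\sqrt p/L,\qquad\|X\|\le L\sqrt{np},\qquad\|F\|\le L\sqrt n,$$
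$$\max_j\hat s_j\le L,\qquad\max_{j:\mu_j=0}\sqrt n|\hat\mu_j|\le L\sqrt{\log p}.$$
Write $\sqrt n\,\hat g=X^\top a$ and $u=a/\|a\|$. Then $\|a\|\ge1/(L^2\sqrt n)$. With $\xi^{(j)}=(\xi_{ij})_{i\le n}$, every null column satisfies
$$\sqrt n|\hat g_j|\ge\frac{\sigma_j|u^\top\xi^{(j)}|-C_0L\sqrt n}{L^2\sqrt n}.$$
Put $x=L'\sqrt{n\log p}$, with $L'$ large in terms of $L$. Then $|u^\top\xi^{(j)}|\ge x$ implies $|T_j|\ge2\sqrt{\log p}$. Since $G(2\sqrt{\log p})\le\alpha$, every such column is rejected. It remains to count these columns uniformly over unit vectors $u$.

For fixed $u$, and with the column index suppressed, consider the $n$ disjoint events
$$\Big\{|u_i\xi_i|\ge2x,\quad\max_{l\ne i}|u_l\xi_l|<2x,\quad\Big|\sum_{l\ne i}u_l\xi_l\Big|\le x\Big\}.$$
By Chebyshev's inequality, the last two conditions hold with probability at least $1-2/x^2$, independently of the first. Assumption 3(ii) and $\sum_i|u_i|^q\ge n^{1-q/2}$ give
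$$\mathbb P(|u^\top\xi^{(j)}|\ge x)\ge cx^{-q}\sum_i|u_i|^q\ge c_Ln^{1-q}(\log p)^{-q/2}.$$

We now use the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993). For $k$ IID points and a class of sets with shatter coefficient $\mathcal S$,
$$\mathbb P\Big\{\sup_A\frac{P(A)-P_k(A)}{\sqrt{P(A)}}>t\Big\}\le4\mathcal S(2k)e^{-kt^2/4}.$$
Our sets are unions of two half-spaces in $\mathbb R^n$, so $\mathcal S(2k)\le(2k+1)^{2(n+1)}$. Take $k=p-s$ and $t^2=Cn(\log p)/k$, and use $t\sqrt P\le(P+t^2)/2$. Then whp, for every $u$, the number of null columns with $|u^\top\xi^{(j)}|\ge x$ is at least
$$c_Lm(\log p)^{-q/2}-Cn\log p .$$
This diverges and is of larger order than $s$. Since $\mathrm{FDP}\ge V/(V+s)$ and $\epsilon$ is arbitrary, the claim follows. ∎

### A.6 Proof of Theorem 5

On $\mathcal F$ we have $|Y_{ij}|\le\min(|\varepsilon_{ij}|,2\tau_j)$ and $|\mathbb E(Y_{ij}\mid F)|\lesssim\omega^{-2}$; see Section B.3. Bernstein's inequality gives, whp and for all $j$,
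$$\frac1n\sum_i|Y_{ij}|\le C,\qquad\Big\|\frac1n\sum_if_iY_{ij}\Big\|\le n^{-c}.$$
The function $\psi_{\tau_j}$ is 1-Lipschitz. By Lemmas A.2 and A.4, we may therefore replace $\hat\mu_j$ by $\mu_j$, and then $\hat f_i$ by $f_i$, in the definition of $\tilde b_j$. Uniformly in $j$,
$$\tilde b_j=\frac1n\sum_if_i(f_i^\top b_j+Y_{ij})+O(n^{-c})=b_j+O(n^{-c}).$$
Thus (8) holds for every column. Step 2 of Section A.4 gives $V(z)=G(z)\{1+o_{\mathbb P}(1)\}$ and (10), uniformly on $[0,z_+]$. Step 4, with $m$ replaced by zero, finishes the proof. ∎

## B Additional proofs

### B.1 Proof of Lemma A.1

Put $S_j=\sum_ih_{ij}$. For $q=2$, $\mathbb E\max_jS_j^2\le\sum_j\mathbb ES_j^2\lesssim np$. For $q>2$, the Fuk–Nagaev inequality (Nagaev, 1979) gives
$$\mathbb P(|S_j|\ge x)\le Cnx^{-q}+2e^{-cx^2/n}.$$
A union bound and integration yield $\mathbb E\max_jS_j^2\lesssim n\log p+(np)^{2/q}$.

For $x\ge1$ and large $n$, Bennett's inequality gives $\mathbb P(|S_j|\ge xL)\le2(Cn/L^2)^x\le2p^{-cx}$. Another union bound and integration yield $\mathbb E\max_jS_j^2\lesssim L^2$. ∎

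### B.2 Proof of Lemma A.2

Let $W_i$ be IID and centered, with $\mathbb E|W_i|^r\le C$ for some $r\in(1,2]$. Let $t\asymp\omega$, so that $\log(np)/n\asymp t^{-2}$. We have $|\mathbb E\psi_t(W_i)|\lesssim t^{1-r}$ and $\mathbb E\psi_t(W_i)^2\lesssim t^{2-r}$. By Bernstein's inequality, with probability at least $1-3/(np)$,
$$\Psi:=\frac1n\sum_i\psi_t(W_i)=O(t^{1-r}),\qquad\frac1n\sum_iI(|W_i|>t/2)\lesssim t^{-r}.$$
On $|\theta|\le t/2$, the decreasing function $n^{-1}\sum_i\psi_t(W_i-\theta)$ then has slope $-1+O(t^{-r})$. Its zero is unique and equals $\Psi+O(t^{1-2r})$.

Apply this to $X_{ij}-\mu_j$ with $r=2$, and to $X_{ij}^2-\mathbb EX_{ij}^2$ with $r=5/4$. A union bound over $j$ completes the proof. ∎

### B.3 Proof of Lemma A.3

On $\mathcal F$, $|b_j^\top f_i|\le\tau_j/2$ for large $n$. Hence $|Y_{ij}|\le\min(|\varepsilon_{ij}|,2\tau_j)$, and $Y_{ij}=\varepsilon_{ij}$ when $|\varepsilon_{ij}|\le\tau_j/2$. Since $\mathbb P(|\xi|>x)\lesssim x^{-3}$, conditionally on $F$,
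$$|\mathbb EY_{ij}|\lesssim\omega^{-2},\qquad|\operatorname{var}Y_{ij}-\sigma_j^2|\lesssim\omega^{-1},\qquad\mathbb E|Y_{ij}|^3\lesssim\log n.$$

We use Proposition 4.6 of Chen et al. (2013). For bounded independent centered variables $\zeta_i$ with total variance one, and $z\ge0$,
$$\frac{\mathbb P(\sum_i\zeta_i\ge z)}{\Phi(-z)}=1+O(1)(1+z^3)\Gamma_z e^{4z^3\Gamma_z},\qquad\Gamma_z=\sum_i\mathbb E|\zeta_i|^3e^{z|\zeta_i|}.$$
Apply this to the centered and normalized summands of $\pm Z_j$. For $z\le3\sqrt{\log p}$ we have $z|\zeta_i|\lesssim1$, so $\Gamma_z\lesssim n^{-1/2}\log n$. Centering and normalizing move $z$ by $O(n^{-c})$, which changes $\Phi(-z)$ by a factor $1+o(1)$. ∎

### B.4 Proof of Proposition 1

(i) We have $\|\bar X\|=O_{\mathbb P}(\sqrt s+\sqrt{p/n})=o_{\mathbb P}(\gamma)$. Whp all least squares residuals of $\bar X$ on $\widehat B$ therefore lie in the quadratic region of $\ell_\gamma$, and $\widehat B\hat f=\widehat\Pi\bar X$. Theorem 1, applied with exponent 2, gives
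$$\|\widehat B\hat f-B\bar f\|\le\|\widehat\Pi-\Pi\|\|\bar X\|+\|\Pi\mu\|+\|\Pi\bar\varepsilon\|
=O_{\mathbb P}\Big(\sqrt{\frac sn}+\frac{\sqrt p}n+\frac s{\sqrt p}+\frac1{\sqrt n}\Big).$$
The claim follows from $s\le pn^{-1/2-\eta}$.

(ii) Let $v=\sum_j\sigma_j^2$ and $\Gamma=EE^\top-vI_n$. The von Bahr–Esseen inequality states that $\mathbb E|\sum_jW_j|^r\le2\sum_j\mathbb E|W_j|^r$ for independent centered $W_j$ and $1\le r\le2$. With $r=7/5$ it gives $\mathbb E|\Gamma_{ii}|^{7/5}\lesssim p$. Hence
$$\Big(\sum_i\Gamma_{ii}^2\Big)^{1/2}\le\Big(\sum_i|\Gamma_{ii}|^{7/5}\Big)^{5/7}=O_{\mathbb P}\{(np)^{5/7}\}.\tag{13}$$
Since $(np)^{5/7}\le pn^{3/7}$, we get $\max_{i,k}\|y_{ik}\|^2=O_{\mathbb P}(pn^{3/7})=o_{\mathbb P}(\tau)$. Whp no pair is truncated. ∎

### B.5 Proof of Lemma A.4

Let $P=I_n-\mathbf 1\mathbf 1^\top/n$, and let $U$ contain the top $K$ eigenvectors of $PXX^\top P$. By Proposition 1(ii), whp $\hat f_i$ is $\sqrt{n-1}$ times the $i$th row of $U$, and
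$$\hat b_j=\frac1{n-1}\sum_i\hat f_i(f_i^\top b_j+\varepsilon_{ij}).\tag{14}$$

With $v$ and $\Gamma$ as in Section B.4,
$$PXX^\top P-vP=PFB^\top BF^\top P+\Xi,\qquad\Xi=P(FB^\top E^\top+EBF^\top+\Gamma)P .$$
Subtracting $vP$ preserves the eigenvectors in $\mathbf 1^\perp$ and their order. Whp the first matrix on the right has $K$ nonzero eigenvalues, all at least $cnp$. Its range has the orthonormal basis $U_0=PF(F^\top PF)^{-1/2}$, whose rows have norm $O(n^{-1/2}\log n)$.

Second moment calculations show that $FB^\top E^\top$ and the off-diagonal part of $\Gamma$ have Frobenius norm $O_{\mathbb P}(n\sqrt p)$. By (13), $\|\Xi\|=o_{\mathbb P}(np)$ and
$$\frac{\|\Xi U_0\|}{np}=O_{\mathbb P}\big\{p^{-1/2}+(np)^{-2/7}n^{-1/2}\log n\big\}=O_{\mathbb P}(n^{-1/2-c}).$$
The Davis–Kahan theorem in residual form bounds the distance between the two subspaces by $C\|\Xi U_0\|/(np)$. After a rotation, therefore, $\|U-U_0\|=O_{\mathbb P}(n^{-1/2-c})$.

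On $\mathcal F$, the $i$th row of $\sqrt{n-1}\,U_0$ equals $f_i+O(n^{-1/4})$, uniformly in $i$. This proves the bound on the scores. Substitution in (14) proves the expansion of $\hat b_j$.

Squaring that expansion and summing over $j$ gives $\|\widehat B-B\|_F=O_{\mathbb P}(n^{-c}\sqrt p)$. In particular, the smallest singular value of $\widehat B$ is at least $c\sqrt p$ whp. Proposition 1(i) and the identity
$$\widehat B(\hat f-\bar f)=(\widehat B\hat f-B\bar f)-(\widehat B-B)\bar f$$
give $\|\hat f-\bar f\|=O_{\mathbb P}(n^{-1/2-c})$. Decreasing $c$ turns these bounds into the stated whp inequalities. ∎
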